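# The Limits of Influence Search: A Trichotomy for High-Precision Equilibria of Two Transition-Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share an environment often affect each other through only a few quantities. Influence-based abstraction shows that such *influences* suffice to compute best responses, which suggests searching for equilibria among influences instead of policies. We determine how far this can go for two agents with independent, fully observable, finite-horizon local models, coupled by rewards for k joint events. Here an influence is just k probabilities. For every fixed choice of joint rewards, we classify the problem of finding an ε-Nash equilibrium, with ε written in binary, as polynomial, CLS-complete or PPAD-complete. One event is always easy. With two events the problem is CLS-complete for a cooperative team, and PPAD-complete if both agents value both events but in different proportions. The hardness results concern exponentially small ε; for fixed k, time polynomial in 1/ε always suffices. The main tool is a construction of polynomial-size local models whose best response copies the incoming influence and adds a small, prescribed displacement.

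## 1. Introduction

A recurring idea in multiagent planning is that an agent needs little information about what others do. Suppose two haulage firms save money whenever they visit the same depot on the same day. Neither needs the other's routing plan. The probability that the other shows up at each depot is enough.

Oliehoek, Witwicki and Kaelbling (2021) develop this idea in general, and prove that an *influence* is a sufficient statistic for computing a best response. One of their motivations is *influence search*: solving the joint problem in the space of influences. They expect more compact influences to give more efficient solution methods (their Section 7). They leave open the extension of influence search to Nash equilibria (their Section 4.5.1).

In this paper we bound what any such extension can achieve. We work in the transition-independent setting of their Section 7.2, where abstraction is at its most effective. Influences have constant dimension, do not depend on history, and are computable in polynomial time. So are best responses. For two agents in this setting, our contributions are as follows:

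1. We show that a polynomial-size local model with two events can respond to an influence q by exerting approximately q + η∇ψ(q), for a tiny η. Here ψ is any efficiently computable smooth function whose gradient points inward near the boundary (Theorem 1).
2. We use this to show that two events make high-precision equilibria CLS-hard to find in a team, and PPAD-hard under arbitrarily slight disagreement about the events' relative value.
3. We classify the high-precision problem for every fixed number of events and every fixed choice of joint rewards (Theorem 2). The tractable cases are exactly those reached by a known one-dimensional bisection method, unless CLS has polynomial-time algorithms.

Section 2 gives the background. Section 3 constructs the local models, and Section 4 proves the classification. Section 5 discusses related work, and Section 6 concludes.

## 2. Background

### 2.1 Event Games

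**Definition 1 (Local model).** A *local model with k events* is an explicitly given acyclic Markov decision process (MDP) with rational probabilities and rewards. Each terminal state carries a vector of *flags* in {0,1}^k, recording which events occurred.

**Definition 2 (Event game).** Fix c, d ∈ ℚ^k. In a *(c,d)-game*, two agents run independent local models, each observing only its own. If both raise flag j, agent 1 receives an extra c_j and agent 2 an extra d_j.

Write r₁, r₂ for the expected local returns of the agents' policies, and p, q ∈ [0,1]^k for their flag probabilities. The payoffs are

$$V_1=r_1+\sum_j c_jp_jq_j,\qquad V_2=r_2+\sum_j d_jp_jq_j .$$

A pair of policies is an *ε-equilibrium* if neither agent can gain more than ε by deviating.

As usual, policies can be described by state-action occupancy probabilities. These form a polytope with a polynomial-size description, on which returns and flag probabilities are linear. Each point of the polytope is realized by a randomized Markov policy.

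**Definition 3.** EQ(c,d) is the problem of finding an ε-equilibrium of a (c,d)-game, given the two local models and a rational ε > 0 in binary.

When c = d, incentives are those of a transition-independent Dec-MDP (Becker et al., 2004) with team reward r₁ + r₂ + Σc_jp_jq_j. Equilibria are then the local optima sought by alternating best-response methods (Nair et al., 2003).

### 2.2 Influences and Best Responses

The influence on agent 1 is the distribution of agent 2's flags. Only its marginals q matter, so we call q the influence. The influence-augmented local model is agent 1's MDP with a terminal bonus c_jq_j for flag j. Its *value function* is

$$W(q)=\max_\pi\,\big[r(\pi)+\langle p(\pi),q\rangle_c\big],\qquad \langle p,q\rangle_c=\sum_jc_jp_jq_j .$$

**Observation.** Finding the influences (p,q) of an ε-equilibrium is as hard as solving EQ(c,d). Given (p,q), each agent can use linear programming to maximize its local return subject to its flag probabilities. This increases neither agent's regret.

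For positive c we write ‖q‖_c² = ⟨q,q⟩_c, Q(q) = ‖q‖_c²/2 and ∇_cψ = (∂_jψ/c_j)_j. The unmarked norm is Euclidean.

### 2.3 Fixed Points and Rest Points

PPAD captures the computation of Brouwer fixed points. CLS = PPAD ∩ PLS captures stationary points of smooth functions on polytopes. Neither class is believed to admit polynomial-time algorithms.

**Definition 4 (Tame function).** A function ψ on [0,1]², depending on an input instance, is *tame* if:

- it is continuously differentiable;
- a bound L ≥ 1 on |ψ|, ‖∇ψ‖ and the Lipschitz constant of ∇ψ is computable in polynomial time;
- ψ and ∇ψ can be evaluated at rational points in time polynomial in the input size and the number of bits requested.

Note that L may be exponentially large.

**Definition 5 (Rest point).** Let N_D(x) be the outward normal cone of a polytope D at x. A *δ-rest point* of a vector field g on D is an x ∈ D with ‖g(x) − ν‖ ≤ δ for some ν ∈ N_D(x).

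We use three known results, in which δ is written in binary.

- **Fact A** (Chen & Deng, 2009). Let S = 2ⁿ − 1. Suppose a circuit assigns to each z ∈ {0,…,S}² a vector E(z) ∈ {(1,0), (0,1), (−1,−1)}, such that z + E(z) stays in the grid. Finding a unit square whose corners carry all three vectors is PPAD-hard.
- **Fact B** (Fearnley et al., 2023). Finding a δ-rest point of −∇f on [0,1]², for tame f, is CLS-hard. This is the promise version of their KKT problem.
- **Fact C** (Fearnley et al., 2023). Finding a δ-rest point of a rational affine field on a polytope given by inequalities is in PPAD. It is in CLS if the field is a gradient.

The first part of Fact C is their projected Brouwer problem. If x′ is the projection of x + g(x) on D and ‖x′ − x‖ ≤ ξ, then x′ is a (1 + Lip g)ξ-rest point.

## 3. Local Models with Prescribed Best Responses

Throughout this section k = 2 and c is a fixed positive vector. Constants in O(·) depend only on c.

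Local models can be combined in three ways. A decision between models takes the maximum of their value functions. A chance move takes a convex combination. A reward adds a constant. Sub-models can be shared, so a circuit of these operations gives a local model of comparable size. None of the operations increases a uniform approximation error.

### 3.1 Ladders

We first build a model whose best response copies the incoming influence.

**Definition 6 (Ladder).** The *ladder* of depth M on [a,b] ⊆ [0,1], for flag j, has states A₀,…,A_M and B₀,…,B_{M+1}. It starts in B_{M+1}.

- A₀ raises the flag with probability a, pays −c_ja²/2 and stops. B₀ does the same with b.
- In A_t, t ≥ 1, the agent moves to A_{t−1} (decision s_t = 0) or B_{t−1} (decision s_t = 1).
- B_t, t ≥ 1, pays c_j(b−a)²4^{−t}/2 and moves to A_{t−1} or B_{t−1} with equal probability.

**Lemma 1.** *The decisions s₁,…,s_t label the 2^t equal subintervals of [a,b] bijectively. The labeled intervals J_t are nested, and:*

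1. *the policy s raises the flag with probability z, the midpoint of J_M, and has return −c_jz²/2;*
2. *J_{t+2} lies in the middle half of J_t exactly when s_{t+2} = 1.*

*Proof.* Let α_t and β_t be the flag probabilities from A_t and B_t, and let J_t be the interval between them. Then β_t is the midpoint of J_{t−1}, and s_t selects one endpoint of J_{t−1} as α_t. This gives the labeling and the flag probability. Moreover, s_{t+2} = 1 means that α_{t+2} is the midpoint of J_t, which gives the second claim.

By induction, the returns from A_t and B_t are −c_jα_t²/2 and −c_jβ_t²/2. This is immediate for A_t. For B_t it follows from |α_{t−1} − β_{t−1}| = (b−a)2^{1−t} and the identity

$$-\frac{\alpha^2+\beta^2}{4}+\frac{(\alpha-\beta)^2}{8}=-\frac12\Big(\frac{\alpha+\beta}{2}\Big)^2. \qquad ∎$$

Suppose we fix some decisions by deleting actions. Let Z be the union of the closed intervals that remain available. On [0,1], the ladder's value is then within c_j2^{−M} of its *ideal value*

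$$\max_{z\in Z}c_j\big(zq_j-z^2/2\big)=\frac{c_j}{2}\big(q_j^2-\operatorname{dist}(q_j,Z)^2\big).$$

Running a ladder for each flag in sequence adds their values. Taking the other ladder unrestricted on [0,1], we obtain models with ideal values

$$Q(q)\qquad\text{and}\qquad Q(q)-\tfrac{c_j}{2}\operatorname{dist}(q_j,Z)^2. \tag{3.1}$$

### 3.2 Adding a Displacement

Call ψ *inward* if (∇_cψ)_j ≥ 1 wherever q_j ≤ 1/4, and (∇_cψ)_j ≤ −1 wherever q_j ≥ 3/4.

**Theorem 1.** *Let ψ be tame and inward, and let δ ∈ (0,1) be rational. In polynomial time one can compute η₀ > 0 with the following property. For any rational η ∈ (0,η₀], one can construct in polynomial time a local model with two events and an ε > 0 such that:*

1. *every policy has p ∈ [η, 1−η]²;*
2. *for q ∈ [η, 1−η]², every ε-best response to q satisfies*
$$\|p-q-\eta\nabla_c\psi(q)\|_\infty\le\eta\delta .$$

The idea is to approximate a convex perturbation of Q by exponentially many tangent planes, and to have the local model compute the relevant plane with a circuit.

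*Proof.* All functions are considered on [0,1]².

**Tangent planes.** Put κ = min(1,c₁,c₂)/(8L) and G = Q + κψ. The tangent to G at y has the form const + ⟨a(y),q⟩_c, where

$$a(y)=y+\kappa\nabla_c\psi(y).$$

The map a is O(1)-Lipschitz. Since ψ is inward and κ‖∇_cψ‖_∞ ≤ 1/8, it takes values in [κ,1−κ]². By the choice of κ, the tangent at y lies below G(q) by an amount between ‖q−y‖_c²/4 and 3‖q−y‖_c²/4.

Let h be a power of 1/2 that is a sufficiently small constant multiple of κδ. Let Λ bound the absolute constant terms of the tangents. For each of the eight triples e ∈ {−Λ,Λ} × {κ,1−κ}², put

$$X_e(q)=e_0+\langle(e_1,e_2),q\rangle_c .$$

This is the value of a model that pays e₀ and raises flag j with probability e_j.

Let w_i = 2^{i−1}/(2^b−1) for i = 1,…,b, so that the weights sum to one. For each point y of the grid of spacing h, round the three coefficients of its tangent to b binary digits within their ranges. This gives an affine function

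$$\ell_y=\sum_{i=1}^b w_iX_{e(i,y)},$$

where e(i,y) is computable in polynomial time. A polynomial b ensures that ℓ_y is within h² of the tangent, and that its slope vector is within h of a(y).

Set G̃ = max_y ℓ_y. If y attains this maximum at q, and y₀ is a grid point nearest to q, then

$$\tfrac14\|q-y\|_c^2\le\tfrac34\|q-y_0\|_c^2+2h^2 .$$

Hence there is a power of two R, depending only on c, such that

$$\ell_y(q)=\tilde G(q)\ \Longrightarrow\ \|q-y\|_\infty\le Rh. \tag{3.2}$$

We may assume h ≤ 1/(16R).

**Blocks.** We cover the grid coordinates {0,h,…,1} by O(1) *rows*. Each coordinate outside [2Rh, 1−2Rh] is a row by itself. The others form 4R arithmetic progressions of step 4Rh, each with 1/(4Rh) or 1/(4Rh) − 1 terms. Cover each progression by two rows: its first and its last 2^m = 1/(8Rh) terms.

For such a row, the intervals of radius 2Rh around its points tile a subinterval of [0,1]. By Lemma 1, the ladder on that subinterval gives each point a *code* s₁,…,s_m. The point is computable from its code in polynomial time. Singleton rows have the empty code.

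A *block* is a product of two rows, with concatenated codes. Fix a block, and let y(q) be its coordinatewise nearest point to q, breaking ties arbitrarily. Call q *central* if ‖q − y(q)‖_∞ ≤ Rh.

**Tests.** A function U *tests* a predicate P of the code with margin σ if:

- U(q) ≤ Q(q) everywhere;
- U(q) ≤ Q(q) − σ whenever P fails for y(q);
- U(q) = Q(q) whenever P holds for y(q) and q is central.

To test a literal "s_t = v" in coordinate j, fix s_t = v and s_{m+2} = 1 in that row's ladder. By Lemma 1, the set Z in (3.1) consists of the intervals of radius Rh around the row points that satisfy the literal. If the row point nearest to q_j violates the literal, then dist(q_j,Z) ≥ Rh. So (3.1) tests the literal with margin c_jR²h²/2.

The functions Q and Q − 1 test the constant predicates. Given two tests with margin σ, their maximum tests the disjunction with margin σ. Their average tests the conjunction with margin σ/2.

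Each predicate "e(i,y) = e" has a polynomial-size circuit with negations only at the inputs. We therefore obtain tests U_{i,e} for all these predicates, in all blocks, with a common margin σ of polynomial bit length.

**Selecting a plane.** Let Δ bound all |X_e − X_{e′}|. Set η₀ = κσ/(σ+Δ) and θ = η/κ, so that θΔ ≤ (1−θ)σ. For the fixed block, define

$$Y=\sum_{i=1}^b w_i\max_e\big[(1-\theta)U_{i,e}+\theta X_e\big].$$

A wrong choice of e loses at least (1−θ)σ on the test and gains at most θΔ. Thus

$$Y(q)\le(1-\theta)Q(q)+\theta\,\ell_{y(q)}(q),$$

with equality when q is central.

Let W* be the maximum of Y over all blocks. Take a grid point y attaining G̃(q), and a block that contains it. By (3.2), y(q) = y and q is central in this block. Hence

$$W^*=(1-\theta)Q+\theta\tilde G\quad\text{on }[0,1]^2. \tag{3.3}$$

Put τ = θh and ε = τ². Implement W* as a local model, using ladders deep enough that its value W satisfies |W − W*| ≤ ε. Polynomial depth suffices. The circuits and σ do not depend on this depth.

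Under every policy, this model ends in one of the models X_e with probability θ. As θκ = η, claim 1 follows.

**Best responses.** Let p come from an ε-best response to q ∈ [η,1−η]². Obtain q′ by adding ±τ to q_j. Since τ ≤ η, the point q′ lies in the square. The same policy is available against q′, so

$$\pm c_j\tau p_j\le W(q')-W(q)+\varepsilon\le W^*(q')-W^*(q)+3\varepsilon .$$

Let y′ attain G̃(q′). Then G̃(q′) − G̃(q) ≤ ℓ_{y′}(q′) − ℓ_{y′}(q). By (3.2), the slope vector of ℓ_{y′} is a(q) + O(h). Substituting (3.3) and dividing by c_jτ gives, for both signs,

$$\pm\big(p_j-(1-\theta)q_j-\theta a_j(q)\big)\le \frac{\tau}{2}+\frac{3\varepsilon}{c_j\tau}+O(\theta h)=O(\theta h).$$

So p = q + η∇_cψ(q) + O(ηh/κ). The choice of h gives claim 2. ∎

## 4. The Complexity of Influence Search

We now state the main result.

**Theorem 2.** *Fix k and c, d ∈ ℚ^k. The problem EQ(c,d), in which ε is written in binary, is classified as follows.*

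1. *If αc + βd has at most one nonzero entry for some α, β ≥ 0, not both zero, it is solvable in polynomial time.*
2. *Otherwise, if d is a positive multiple of c, it is CLS-complete.*
3. *In all other cases it is PPAD-complete.*

**Example.** The table shows some consequences.

| c | d | Interaction | EQ(c,d) |
|---|---|---|---|
| any scalar | any scalar | one event | polynomial |
| (1,1) | (1,1) | a team | CLS-complete |
| (1,1) | (1,1.001) | almost a team | PPAD-complete |
| (1,1) | (−1,−2) | two conflicts | polynomial |
| (1,1,1) | (−1,−2,−3) | three conflicts | PPAD-complete |

To prove the theorem, we first relate equilibria to rest points (Section 4.1) and derive hardness for two events (Section 4.2). We then transfer this to other rewards (Section 4.3) and treat the tractable case (Section 4.4).

### 4.1 Equilibria as Rest Points

Let D = [1/3, 2/3]², and let Π be the projection on D.

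**Lemma 2.** *Fix positive c, d ∈ ℚ². Given tame φ₁, φ₂ and δ ∈ (0,1), finding a δ-rest point on D of*
$$g=\nabla_c\varphi_1+\nabla_d\varphi_2$$
*reduces in polynomial time to EQ(c,d).*

*Proof.* Put ξ = δ/6 and

$$\psi_1(x)=\varphi_1(x)-\tfrac K2\|x-\Pi x\|_c^2,\qquad \psi_2(x)=\varphi_2(x)-\tfrac K2\|x-\Pi x\|_d^2 .$$

Choose K, of polynomial bit length, so large that both functions are inward for their respective weights. Also require that g varies by at most ξ over distances up to (sup‖g‖_∞ + 1)/(2K), in the maximum norm.

Apply Theorem 1 to (ψ₁,c) and (ψ₂,d), with accuracy ξ and a common η. Take the smaller of the two values of ε. In an ε-equilibrium, p and q lie in [η,1−η]², so

$$\|p-q-\eta\nabla_c\psi_1(q)\|_\infty\le\eta\xi,\qquad \|q-p-\eta\nabla_d\psi_2(p)\|_\infty\le\eta\xi .$$

Adding gives ‖∇_cψ₁(q) + ∇_dψ₂(p)‖_∞ ≤ 2ξ.

The first inequality also bounds ‖p − q‖_∞ by η(sup‖∇_cψ₁‖_∞ + 1). We may therefore choose η so small that replacing p by q costs at most ξ. Then

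$$\|g(q)-\nu\|_\infty\le3\xi,\qquad\text{where }\nu=2K(q-\Pi q)\in N_D(\Pi q).$$

In particular, ‖q − Πq‖_∞ ≤ (sup‖g‖_∞ + 1)/(2K). By the choice of K, ‖g(Πq) − ν‖_∞ ≤ 4ξ. Thus Πq is a δ-rest point. ∎

### 4.2 Two Events

**Lemma 3.** *For rational ρ > 0, EQ((1,1),(ρ,ρ)) is CLS-hard.*

*Proof.* Take f from Fact B. Extend it to [−1,2]² by odd reflection, one coordinate at a time. For instance, f(x₁,x₂) = 2f(0,x₂) − f(−x₁,x₂) for x₁ < 0. Values and gradients match across the sides, and the bounds in Definition 4 grow by a constant factor.

Apply Lemma 2 to φ₁(x) = −f(3x − (1,1)) and φ₂ = 0. A δ-rest point x of g on D gives the (δ/3)-rest point 3x − (1,1) of −∇f on [0,1]². ∎

When the agents weigh the events differently, g need not be a gradient. It can be any field (∂₁u, ∂₂v) with u, v tame. We cannot simply integrate a hard Brouwer field to obtain u and v, because the integrals run over exponentially many cells. Instead we make the field oscillate. This allows local integration while creating no new rest points.

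**Lemma 4.** *For distinct rationals ρ₁, ρ₂ > 0, EQ((1,1),(ρ₁,ρ₂)) is PPAD-hard.*

*Proof.* Take an instance from Fact A.

**A smooth field.** Interpolate z ↦ z + E(z) over each unit square bilinearly, but with each fractional coordinate t replaced by 3t² − 2t³. Extend to ℝ² by first projecting on [0,S]². The result is a map f: ℝ² → [0,S]² with Lipschitz derivative.

Any convex combination of two of the three vectors has maximum norm at least 1/3. Also |3t² − 2t³ − t| < 1/10 on [0,1]. So ‖f(y) − y‖_∞ > 1/5 on every unit square that is not a solution. Projecting y on [0,S]² does not increase ‖f(y) − y‖_∞. It therefore suffices to find any y ∈ ℝ² with ‖f(y) − y‖ ≤ 1/5.

The map y(x) = 9Sx − (4S,4S) sends D onto [−S,2S]². Put F(x) = f(y(x)) − y(x). On D we have ‖F‖ < 3S. On each side of D, the inward component of F is at least S. Hence

$$F(x)\cdot\nu\le-\tfrac13\|F(x)\|\,\|\nu\|\qquad\text{for } x\in D,\ \nu\in N_D(x). \tag{4.1}$$

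**Oscillation.** Identify ℝ² with ℂ, and let

$$\Gamma(w)=\tfrac1{12}\sin2w-i\cos w,\qquad \gamma(w)=\Gamma'(w)=\tfrac16\cos2w+i\sin w .$$

With s = |sin w|, we have |γ|² = (1−2s²)²/36 + s² ≥ 1/36 and 2s² − 1 ≤ s ≤ |γ|. Therefore

$$|\gamma|\ge\tfrac16,\qquad \operatorname{Re}\gamma\ge-\tfrac16|\gamma|. \tag{4.2}$$

For an integer ω of polynomial bit length, define tame real functions u, v by

$$u+iv=\frac1\omega F(x)\,\Gamma\big(\omega(x_1+x_2)\big).$$

Since ρ₁ ≠ ρ₂, the equations φ₁ + φ₂/ρ₁ = u and φ₁ + φ₂/ρ₂ = v determine tame φ₁, φ₂. The field of Lemma 2 is then

$$g=\partial_1u+i\,\partial_2v=F\gamma+\frac{\operatorname{Re}(\Gamma\,\partial_1F)+i\operatorname{Im}(\Gamma\,\partial_2F)}{\omega},$$

with γ and Γ evaluated at ω(x₁+x₂). Choose ω so that |g − Fγ| ≤ 1/500.

**Decoding.** Lemma 2 with δ = 1/500 yields x ∈ D and ν ∈ N_D(x) with |Fγ − ν| ≤ ζ, where ζ = 1/250. If F(x) = 0 we are done. Otherwise, the Euclidean inner product of F and Fγ is |F|² Re γ. By (4.2) and (4.1),

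$$-\tfrac16|F\gamma|\le\frac{F\cdot(F\gamma)}{|F|}\le-\tfrac13|\nu|+\zeta\le-\tfrac13|F\gamma|+\tfrac43\zeta .$$

Thus |Fγ| ≤ 8ζ, and so |F(x)| ≤ 48ζ < 1/5. ∎

### 4.3 More Events

**Lemma 5.** *Let c, d ∈ ℚ^k. Suppose there are rational 2×2 matrices T₁,…,T_k of rank at most one with*
$$\sum_jc_jT_j=I,\qquad\sum_jd_jT_j=\operatorname{diag}(\rho_1,\rho_2). \tag{4.3}$$
*Then EQ((1,1),(ρ₁,ρ₂)) reduces in polynomial time to EQ(c,d).*

*Proof.* Write T_j = u_jv_jᵀ, and take a small rational λ > 0. Append one chance move to each local model. If agent 1 ends with old flags e, it raises new flag j with probability 1/2 + λu_j·e. Agent 2 does the same with v_j.

By (4.3), each agent's expected joint reward equals λ² times its old joint reward, plus a linear term in p, a linear term in q and a constant. Multiply its local rewards by λ². Cancel the term in its own flags by a terminal local reward. The remaining extra terms do not depend on its policy. All regrets are therefore multiplied by exactly λ². ∎

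**Lemma 6.** *In case 3 of Theorem 2, equation (4.3) has a solution with distinct rationals ρ₁, ρ₂ > 0.*

*Proof.* Let b_j = (c_j,d_j). Discard zero vectors, and group the remaining events into classes of parallel vectors. Call a class *aligned* if c_jd_j > 0 in it.

A non-aligned class is orthogonal to some nonzero (α,β) ≥ 0. Since case 1 fails, at least two events lie outside each non-aligned class. Since cases 1 and 2 both fail, there are at least two classes. Below, unused events get T_j = 0.

*Exactly two classes.* It suffices to find two disjoint sets of events whose spans contain (1,ρ₁) and (1,ρ₂) respectively. We can then use multiples of diag(1,0) on the first set and of diag(0,1) on the second. An aligned event spans (1,d_j/c_j), and a non-parallel pair spans ℚ².

- If both classes have at least two events, use two non-parallel pairs.
- If exactly one class is a singleton, the other is aligned. Use one of its events and a disjoint non-parallel pair.
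- If both are singletons, both are aligned and their ratios differ. Use these two events.

*At least three classes.* Number the events so that b₁, b₂, b₃ are pairwise non-parallel. Then b₃ = αb₁ + βb₂ with α, β ≠ 0. Choose distinct ρ₁, ρ₂ > 0 such that

$$(1,\rho_t)=x_tb_1+y_tb_2\quad\text{with }x_t,y_t\ne0\qquad(t=1,2).$$

The vectors (1,ρ_t) are independent, so x₁y₂ ≠ x₂y₁. We can therefore solve

$$\frac{m_1}{x_1}+\frac{m_2}{x_2}=\frac1\alpha,\qquad \frac{m_1}{y_1}+\frac{m_2}{y_2}=\frac1\beta .$$

Set

$$T_3=\begin{pmatrix}m_1&m_1\\m_2&m_2\end{pmatrix},\quad T_1=\operatorname{diag}(x_1,x_2)-\alpha T_3,\quad T_2=\operatorname{diag}(y_1,y_2)-\beta T_3 .$$

The terms in T₃ cancel in (4.3), so both equations hold. Clearly T₃ has rank at most one. Finally, det T₁ = x₁x₂(1 − α(m₁/x₁ + m₂/x₂)) = 0, and likewise det T₂ = 0. ∎

### 4.4 The Tractable Case

The following adapts the rank-one method of Adsul et al. (2011) and Garg, Jiang and Mehta (2011).

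**Lemma 7.** *In case 1 of Theorem 2, EQ(c,d) is solvable in polynomial time.*

*Proof.* We may take α, β rational and, by symmetry, α > 0. If β = 0, replace c by c − β′d, with β′ > 0 and β′‖d‖₁ ≤ ε/4. This changes regrets by at most ε/2, and the hypothesis now holds with (1,β′).

After scaling the two payoffs, we may thus assume that c + d has an entry λ in position j and zeros elsewhere. The required precision still has polynomial bit length.

For t ∈ [0,1], consider the zero-sum game on the occupancy polytopes in which agent 1 maximizes

$$Z_t=r_1-r_2-\sum_ld_lp_lq_l+\lambda t\,p_j .$$

A saddle point can be found by linear programming. Agent 2 has the same incentives here as in the original game. So does agent 1, against any policy with q_j = t.

Every saddle point has q_j ≥ t at t = 0 and q_j ≤ t at t = 1. So O(log(1/ξ)) bisection steps give t < t′ ≤ t + ξ, with a saddle point of Z_t having q_j ≥ t and one of Z_{t′} having q_j ≤ t′.

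Take a convex combination of the two saddle points such that its q_j equals the same combination t̄ of t and t′. In Z_{t̄}, each saddle point has duality gap at most 2|λ|ξ. The gap is convex, so the combination also has gap at most 2|λ|ξ. It is therefore a 2|λ|ξ-equilibrium. ∎

### 4.5 Proof of Theorem 2

Case 1 is Lemma 7.

In case 2, d = ρc with ρ > 0, and c has at least two nonzero entries, say c₁ and c₂. Take T₁ = diag(1/c₁,0), T₂ = diag(0,1/c₂) and all other T_j zero. These satisfy (4.3) with ρ₁ = ρ₂ = ρ, so Lemmas 3 and 5 give CLS-hardness. In case 3, Lemmas 4, 5 and 6 give PPAD-hardness.

For membership, consider the field on the product of the occupancy polytopes that lists each payoff's gradient in that agent's own variables. This field is affine. Each payoff is linear in the agent's own variables, so regrets at a δ-rest point are at most δ times the diameter of the product. Fact C gives membership in PPAD.

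In case 2, first divide V₂ by ρ. The field is then the gradient of r₁ + r₂/ρ + Σc_jp_jq_j, and Fact C gives membership in CLS. ∎

## 5. Related Work

### 5.1 Influence Search

Becker et al. (2004) solve transition-independent Dec-MDPs by enumerating best responses to event probabilities, and show NP-completeness when the number of events is unbounded. Petrik and Zilberstein (2009) give a bilinear programming method whose cost depends mainly on the dimension of the interaction. They also formulate competitive versions of the model. Witwicki and Durfee (2010) search over joint influences in a richer model. Congeduti, Mey and Oliehoek (2021) bound the loss from approximate influences, and point to equilibrium computation as an application. To our knowledge, no earlier work classifies the equilibrium problem at constant influence dimension.

### 5.2 Games of Low Rank

Event games are bilinear games. Garg et al. (2011) give a polynomial algorithm when the *sum* of the two payoff matrices has rank one, and approximation schemes when it has constant rank. Mehta (2014) proves PPAD-hardness for bimatrix games whose sum has rank three. Hardness at rank two has also been reported (see Anagnostides et al., 2026, Section 6.2).

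Those hard games do not have compact influences. Their individual payoff matrices have unbounded rank, and bimatrix games in which either matrix has constant rank are easy (Garg et al., 2011, extending Lipton, Markakis & Mehta, 2003). Garg et al. carry this algorithm over to bilinear games whose strategy sets have constantly many equality constraints. Lemma 4 shows that this condition cannot be dropped unless PPAD is easy, since both of its payoff matrices have rank at most three.

For common interests, Fearnley et al. (2024) prove CLS-hardness for stationary points of quadratic programs. Lemma 3 obtains such hardness when the quadratic part is only p₁q₁ + p₂q₂, over a product of MDP polytopes.

### 5.3 Origins of the Techniques

Describing exponentially many linear pieces by repeated folding is a known idea (Ben-Tal & Nemirovski, 2001; Yarotsky, 2017). Related constructions exist for monotone circuits (Hrubeš & Yehudayoff, 2021) and input-convex networks (Hundrieser, Kong & Schmidt-Hieber, 2026). The ladder is an MDP version of this idea. Simulating gates by decisions and chance moves goes back to Papadimitriou and Tsitsiklis (1987). The oscillation in Lemma 4 is borrowed from the corrugations of Nash (1954) and Kuiper (1955).

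## 6. Conclusion, Discussion and Future Work

An influence can be lossless, easy to compute and only two numbers long, and still leave the joint problem hard. The difficulty lies in the map from incoming to outgoing influence, which a polynomial-size MDP can make as intricate as a general circuit. For event games with fixed joint rewards, Theorem 2 says exactly when this obstructs high-precision equilibrium search.

The restriction to high precision is necessary. For fixed k, one can divide both influence spaces into cells of width O(ε). For each pair of cells, a linear program tests whether each agent has a near-best response within its own cell. This finds an ε-equilibrium in time polynomial in the input size and 1/ε (cf. Garg et al., 2011). Outside case 1, our results rule out improving this to a polynomial in log(1/ε), unless CLS has polynomial-time algorithms.

Two questions remain. One is the best exponent of 1/ε in the hard cases. The other is whether hardness persists with a bounded number of local states per stage, since our circuits use polynomially many.
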